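\documentclass[pre,11pt,reprint]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Ord}{\mathrm{O}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\av}[1]{\bigl\langle #1 \bigr\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Message passing with guarantees for percolation on networks with loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Message passing is a standard way to calculate the percolation properties of a network. When the network has loops, however, there has been no general guarantee of how long the iteration takes or of how far its answer lies from the true size of the percolating cluster. We give both kinds of guarantee for bond percolation on undirected networks. We construct a series of message passing methods, starting from the standard one, that treat occupied bicomponents up to a chosen size exactly, and we prove three results. The first two concern averages over nodes and allow an arbitrarily small additive error and shift of the occupation probability. First, on every finite network each method approaches its fixed point in a number of iterations at most logarithmic in the maximum degree, whatever the size or diameter of the network. For the standard method our bound is sharp. Second, on every large network of bounded degree the answer is at least the fractional size of the largest cluster, and exceeds it by at most the fraction of nodes in other clusters that contain, or are one edge short of containing, an oversized bicomponent. Third, on Cayley graphs satisfying the $L^2$ boundedness condition, a truncated version of the series computes the percolation threshold to accuracy~$\epsilon$ deterministically, in a number of operations quasi-polynomial in~$1/\epsilon$. We also show that the neighborhood method of Cantwell and Newman does not obey an error bound of this kind.
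\end{abstract}

\maketitle

\section{Introduction}
Percolation is the basic model of network robustness and of the final size of an epidemic, and message passing~\cite{MM09} is the main analytic tool for studying it on a given network~\cite{KNZ14,HP14}. The standard equations are derived by supposing that the network has no loops. Since real networks have many, Cantwell and Newman~\cite{CN19} introduced a series of approximations in which each node exchanges messages with a neighborhood formed from the loops of length at most $r+2$ that pass through it. The series is exact when these neighborhoods capture all loops, and its first few members perform very well in numerical tests.

Two questions remain. The first is how large the error is on a network that does have longer loops. It is not even clear in advance what is being approximated: all clusters of a finite network are finite, and nothing in the equations refers to the largest one~\cite{AH19,Hiraoka26}. The second is how many iterations are needed. Reference~\cite{CN19} notes that this is unknown in general and suggests heuristically that the number is comparable to the diameter.

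In this paper we address both questions for bond percolation on undirected networks. We construct a series of methods indexed by an integer $\ell\ge2$, of which $\ell=2$ is standard message passing, and prove the following.

On every finite network, $\Ord(\log\Delta)$ iterations bring the estimated size of the percolating cluster close to its final value, where $\Delta$ is the maximum degree (Theorem~\ref{thm:time}). Here $\ell$ and the accuracy are fixed, and ``close'' allows a small shift of the occupation probability. For the standard method the dependence on both degree and accuracy is the best possible.

On every large network of bounded degree, with the same allowance, the only source of error is the presence of clusters \emph{other than the largest} that contain, or nearly contain, a bicomponent of more than $\ell$ nodes (Theorem~\ref{thm:error}). It follows that on any locally convergent sequence of networks the series converges to the percolation probability of the limit, wherever that probability is continuous.

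Finally, on Cayley graphs that satisfy the $L^2$ boundedness condition, which may have loops of all lengths, the error is $\Ord(\e^{-\gamma\sqrt\ell})$ for some $\gamma>0$, uniformly through the critical point (Theorem~\ref{thm:critical}). This gives a deterministic calculation of the threshold in quasi-polynomial time, where enumeration of clusters takes exponential time.

Several earlier lines of work bear on these results. The neighborhood method has been extended to spin models and refined in various ways~\cite{KCN21,WZPZ24,Hack25,WD26}, with accuracy outside the exactly solvable cases assessed numerically. In Appendix~\ref{app:cn} we show that the original method can have an error bounded away from zero at arbitrarily high order, on networks where long occupied loops almost never occur. Some change to it is therefore needed for a result like ours.

A second line concerns the meaning of the standard equations. They give one-sided bounds on epidemics and thresholds~\cite{KN10,KNZ14,HP14}, and they describe percolation on the tree obtained by unwrapping the network~\cite{FMG15,TCDM17,AH19}. Hiraoka~\cite{Hiraoka26} has argued, with numerical support, that they detect clusters containing loops rather than clusters of large size. We prove an averaged form of this statement for locally tree-like networks.

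A third line consists of rigorous results for related problems. For the ferromagnetic Ising model, belief propagation converges quickly in a positive field~\cite{DM10}, and Koehler~\cite{Koehler19} proved size-independent convergence of its free energy density on sparse graphs without a field. Our Theorem~\ref{thm:time} is similar in spirit but concerns the order parameter. Alimohammadi, Borgs, and Saberi~\cite{ABS21} showed that the true giant cluster of an expander is determined by local structure. This does not by itself control the message passing fixed point, which depends on the whole network.

Our approach is to organize the calculation around the loops of the \emph{cluster} instead of those of the network. We sum over possible clusters while enforcing self-avoidance only at short range, as in finite-memory approximations for self-avoiding walks~\cite{MS93}. We choose the weights so that they are dominated by the probabilities of a random exploration and also do not depend on the node from which the cluster is viewed. The first property ties the calculation to real percolation. The second lets us use the mass transport argument familiar from percolation on trees and groups~\cite{BLPS99,AL07}.

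\section{Message passing}
\label{sec:mp}
Let $G$ be a simple undirected network of $n$ nodes whose edges are occupied independently with probability $0<p<1$. The cluster~$C_i$ of node~$i$ is regarded as a graph, consisting of its nodes and occupied edges, and $|C_i|$ is its number of nodes. We write $\langle X\rangle$ for an average over the percolation process and $\langle X;\mathcal{A}\rangle$ for the average of $X$ times the indicator of an event~$\mathcal{A}$. Statements about a single node, in this section and in Section~\ref{sec:explore}, also hold on infinite networks with finite degrees.

A \emph{bicomponent} of a connected graph is a maximal connected subgraph with at least one edge that cannot be disconnected by deleting one node. An edge that lies on no loop is a bicomponent of two nodes. Bicomponents are attached to one another in a tree-like pattern, so all self-avoiding paths between two given nodes use edges from the same bicomponents. We call the number of these bicomponents the \emph{separation} of the two nodes. It is at most their distance.

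\subsection{Unfoldings}
Fix an integer $\ell\ge2$ and put $\rho=2\ell-2$. Fix also a cutoff $1\le m\le\infty$. The cutoff serves only to save time in Section~\ref{sec:critical}, and until then the reader may take $m=\infty$.

An \emph{unfolding} is a finite connected simple graph~$K$, together with a map~$\phi$ from its nodes to those of~$G$ that takes edges to edges, such that
\begin{enumerate}
\item[(i)] every bicomponent of $K$ has at most $\ell$ nodes;
\item[(ii)] distinct nodes at separation at most~$\rho$ have distinct images;
\item[(iii)] at most $m$ nodes lie within separation~$\rho$ of any node.
\end{enumerate}
Thus an unfolding looks locally like a cluster, but its distant parts may overlap in~$G$. A connected subgraph of an unfolding is again an unfolding, since passing to it cannot enlarge bicomponents or decrease separations.

An unfolding is \emph{rooted at~$i$} if a node with image~$i$ is distinguished. We identify unfoldings that differ by an isomorphism preserving $\phi$ and the root, if there is one. By~(ii) the neighbors of a node have distinct images, so one rooted unfolding can be embedded in another in at most one way.

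A \emph{port} of $K$ is a pair $(u,e)$, where $u$ is a node of~$K$ and $e$ is an edge of $G$ at~$\phi(u)$. An edge $uv$ of~$K$ with image~$e$ \emph{fills} the ports $(u,e)$ and~$(v,e)$. The other ports are \emph{free}.

A \emph{short chord} is a pair of nonadjacent nodes $u,v$ whose images are joined by an edge~$e$ of~$G$, and such that adding $uv$ to $K$ would preserve~(i). Every self-avoiding path from $u$ to $v$ then has length at most $\ell-1$. By~(ii), the ports $(u,e)$ and $(v,e)$ are both free and belong to no other short chord.

Let $e(K)$, $b(K)$, and $c(K)$ be the numbers of edges, free ports, and short chords. We give $K$ the weight
\begin{equation}
W_p(K) = p^{e(K)} (1-p)^{b(K)-c(K)}.
\label{eq:weight}
\end{equation}
Each free port stands for an unoccupied edge, but the two ports of a short chord are recognized as the same edge. The weight makes no reference to a root.

Our estimates of the cluster size generating function and of the size of the percolating cluster are
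\begin{align}
H_i(z) &= \sum_{K\text{ rooted at }i} W_p(K)\,z^{|K|}, \label{eq:Hi}\\
S(p) &= 1-\frac1n\sum_i H_i(1). \label{eq:S}
\end{align}
We will see that the sum in Eq.~\eqref{eq:Hi} is at most~1 for $0\le z\le1$.

\subsection{The message passing equations}
The sum is generally infinite, but it obeys a finite set of self-consistent equations. In a rooted unfolding~$K$, define the \emph{depth} of a node to be its separation from the root, and the depth of $K$ to be the largest depth of a node. Let $K|h$ be the subgraph induced by the nodes of depth at most~$h$. For each node~$v$ of depth~1, let $K_v$ be the part of $K$ that hangs from~$v$, rooted at~$v$. That is, $K_v$ is the component of $v$ after we delete the edges of all bicomponents containing the root.

Suppose that $e_0$ edges are so deleted, that $c_0$ short chords do not lie within a single~$K_v$, and that the image of the root has degree~$k_0$. Then
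\begin{equation}
W_p(K) = f(K)\prod_v W_p(K_v),
\label{eq:factor}
\end{equation}
where $f(K)=p^{e_0}(1-p)^{k_0-2e_0-c_0}$.

Two nodes at separation at most~$\rho$ either lie in the same~$K_v$ or both have depth at most~$\rho$. Similarly, the nodes within separation~$\rho$ of a given node all lie either in one~$K_v$ or in~$K|h$, where we now fix $h=2\rho$. It follows that $f(K)=f(K|h)$. It also follows that a rooted graph mapped into $G$ satisfies (i)--(iii) exactly when $K|h$ and all the $K_v$ do.

We introduce one message~$H_\tau(z)$ for each rooted unfolding~$\tau$ of depth at most $h-1$. Starting from $H^{(0)}_\tau=0$, we iterate
\begin{equation}
H^{(t+1)}_\tau(z) = z\!\!\sum_{\sigma:\ \sigma|(h-1)=\tau}\!\! f(\sigma)\prod_v H^{(t)}_{\sigma_v}(z),
\label{eq:mp}
\end{equation}
where $\sigma$ runs over rooted unfoldings of depth at most~$h$ and $v$ over the nodes of depth~1 in~$\sigma$. By Eq.~\eqref{eq:factor} and induction, $H^{(t)}_\tau(z)$ is the sum of $W_p(K)z^{|K|}$ over unfoldings of depth less than~$t$ with $K|(h-1)=\tau$.

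Summing the messages rooted at~$i$ thus gives a quantity~$H^{(t)}_i(z)$, equal to the part of Eq.~\eqref{eq:Hi} with depth less than~$t$. Let $S^{(t)}(p)$ be the corresponding value of Eq.~\eqref{eq:S}. Then $S^{(t)}(p)$ decreases to $S(p)$ as $t\to\infty$. For fixed $\ell$ and bounded degree there are boundedly many terms per node, and each iteration takes time~$\Ord(n)$.

For $\ell=2$ and $m=\infty$ there are no short chords, and the unfoldings rooted at~$i$ are the finite rooted subtrees of the tree of nonbacktracking walks from~$i$. Hence $H_i^{(t)}$ is just the result of iterating from zero the standard equations~\cite{KNZ14}
\begin{equation}
H_{i\leftarrow j}(z) = z\prod_{k\sim j,\ k\ne i}\bigl[1-p+pH_{j\leftarrow k}(z)\bigr].
\label{eq:standard}
\end{equation}
Theorems~\ref{thm:time} and~\ref{thm:error} therefore apply to the algorithm in common use.

\section{Guarantees on networks with loops}
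We first relate the weights to a random exploration. We then use this relation to bound the number of iterations, the error on finite networks, and the error near a critical point.

\subsection{Exploration and thinning}
\label{sec:explore}
Fix a rooted unfolding~$D$ and a probability~$q$. Set aside one of the two ports of each short chord of~$D$, and call the remaining $b(D)-c(D)$ free ports \emph{primary}.

The exploration maintains a graph~$A$ mapped into~$G$ and a spanning tree~$T$ of~$A$. Initially $A=D$ and $T$ is any spanning tree. A port of $A$ is \emph{settled} once it has been filled or examined. At each step we examine an unsettled port~$(u,e)$, taking the primary ports first and otherwise following any deterministic rule.

Let $w$ be the end of $e$ other than~$\phi(u)$. A \emph{partner} of the port is a node of $A$ with image~$w$ whose distance from $u$ in~$T$ is at most $\ell-1$. If there is more than one partner we abort. Otherwise we proceed as follows.
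\begin{enumerate}
\item If the port is not primary and has a partner~$v$ for which $(v,e)$ is already settled, we do nothing further.
\item In all other cases we toss a coin, with success probability $q$ for a primary port and $p$ for any other. On success we join $u$ to its partner. If there is no partner, we instead join $u$ to a new node with image~$w$ and add the new edge to~$T$.
\end{enumerate}
If all ports become settled, the exploration stops and outputs~$A$.

\begin{lemma}
\label{lem:run}
Let $K$ be a rooted unfolding containing~$D$, and let $x$ be the number of edges of $K$ that are not in $D$ but have an end in~$D$. There is a run with output~$K$ in which a coin is tossed at every primary port and exactly $x$ of these coins succeed. In this run there are $e(K)-e(D)$ successes and at most $b(K)-c(K)$ failures in total.
\end{lemma}

\begin{proof}
Let each coin succeed exactly when its port is filled in~$K$. We show by induction that $A$ remains a subgraph of~$K$, and that any settled port filled in $K$ is filled in~$A$.

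Two partners would be within distance~$\rho$ of each other, so by~(ii) we never abort. Examining a port that is free in $K$ does not change~$A$. Suppose instead that we examine a port $(u,e)$ filled in $K$ by the edge~$uv$. If $v$ is in~$A$, then $uv$ and the path from $u$ to $v$ in $T$ form a loop of~$K$, which has at most $\ell$ nodes. So $v$ is the partner, and $(v,e)$ is unsettled by the induction hypothesis. If $v$ is not in~$A$ there is no partner, since a partner would have the same image as $v$ and lie within distance $\ell\le\rho$ of it. In both cases a coin is tossed and $uv$ is added. This completes the induction. Since $K$ is finite and connected, the run ends with $A=K$.

Each of the $x$ edges fills exactly one primary port. If both its ends are in $D$, this is because it is a short chord of~$D$. If only one end is in~$D$, the port at that end belongs to no short chord of~$D$, by~(ii), and so is primary. As primary ports are examined first, each receives its own coin, and $x$ of these succeed.

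Failures occur at distinct free ports of~$K$. It remains to show that every short chord $uv$ of $K$ has a port at which no coin is tossed. Its ports are not both primary, for if $u$ and $v$ are both in $D$ then $uv$ is also a short chord of~$D$. So the port examined second is not primary. At that moment both nodes are present and their distance in $T$ is at most $\ell-1$, so rule~1 applies.
\end{proof}

We draw two conclusions. Call a rooted unfolding \emph{$t$-short} if no self-avoiding path of length~$t$ starts at its root, and define the \emph{radius} of~$C_i$ to be the largest distance from~$i$ within~$C_i$.

\begin{lemma}
\label{lem:dominate}
For every node~$i$, integer $t\ge1$, and $0\le z\le1$,
\begin{align}
H_i(z) &\le \av{z^{|C_i|};\,|C_i|<\infty}, \label{eq:dom1}\\
\sum_{\substack{K\text{ rooted at }i\\ t\text{-short}}}\!\! W_p(K) &\le \Pr[C_i\text{ has radius}<t]. \label{eq:dom2}
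\end{align}
\end{lemma}

\begin{proof}
Take $D$ to be the single node~$i$ and $q=p$. By Lemma~\ref{lem:run}, each $K$ rooted at $i$ is the output with probability at least~$W_p(K)$, whatever the order of examination.

Choose the order as follows. As long as some unsettled port leads to a node $w$ outside~$\phi(A)$, examine such a port at the earliest created node that has one. These ports have no partners and correspond to distinct edges of~$G$, so this phase is exactly a breadth-first search of the percolation cluster~$C_i$. Afterward use any order.

The output, if there is one, contains the breadth-first tree of~$C_i$. It therefore has at least $|C_i|$ nodes, and it can be $t$-short only if $C_i$ has radius less than~$t$. Different outputs are mutually exclusive, and both inequalities follow.
\end{proof}

To \emph{thin} a graph is to delete each edge independently with probability~$\epsilon$, where $0<\epsilon<1$. Throughout we write
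\begin{equation}
p'=(1-\epsilon)p.
\end{equation}
For a rooted unfolding~$K$, let $K^\epsilon$ be the component of the root after thinning.

\begin{lemma}
\label{lem:thin}
For every rooted unfolding~$D$,
\begin{equation}
\sum_K W_p(K)\Pr[K^\epsilon=D] \le W_{p'}(D).
\label{eq:thin}
\end{equation}
\end{lemma}

\begin{proof}
Only $K$ containing $D$ contribute, and for these $\Pr[K^\epsilon=D]=(1-\epsilon)^{e(D)}\epsilon^x$. Explore from $D$ with $q=\epsilon p/(1-p')$, so that $1-q=(1-p)/(1-p')$.

Put $\beta=b(D)-c(D)$. If the run of Lemma~\ref{lem:run} has $y$ failures at nonprimary ports, its probability is
\begin{equation}
P_K = q^x(1-q)^{\beta-x}p^{e(K)-e(D)-x}(1-p)^y.
\end{equation}
Since $W_{p'}(D)=p'^{\,e(D)}(1-p')^\beta$ and $\beta-x+y\le b(K)-c(K)$, we have
\begin{align}
W_{p'}(D)P_K &= (1-\epsilon)^{e(D)}\epsilon^x p^{e(K)}(1-p)^{\beta-x+y}\nonumber\\
&\ge \Pr[K^\epsilon=D]\,W_p(K).
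\end{align}
Now sum over $K$ and use $\sum_K P_K\le1$.
\end{proof}

Summing Eq.~\eqref{eq:thin} over~$D$ shows in particular that $S(p)$ is nondecreasing in~$p$.

\subsection{The number of iterations}
The difference between $S^{(t)}$ and $S$ is the weight of unfoldings that are finite but deep. Such unfoldings are trees of small pieces, and we will show that thinning breaks them up.

Fix $0<\epsilon,\delta<1$ and an integer $d\ge1$, and put
\begin{equation}
\eta=\epsilon^{\ell-1},\quad \lambda=\ln\frac4\delta,\quad t_0=\frac{7\ell\lambda\ln(d\ell)}{\eta^2}.
\label{eq:t0}
\end{equation}
Call a node of $G$ \emph{exceptional} if it lies within distance $4\ell\lambda/\eta$ of a node of degree greater than~$d$, and let $\nu$ be the fraction of exceptional nodes. Taking $d$ to be the maximum degree gives $\nu=0$. Smaller values are useful for networks with rare hubs. A node of an unfolding is \emph{ordinary} if its image is not exceptional.

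\begin{lemma}
\label{lem:fragile}
Let $K$ be an unfolding and $t\ge t_0$ an integer. After thinning, the expected number of ordinary nodes at which a self-avoiding path of length~$t$ starts is at most~$\delta|K|$.
\end{lemma}

\begin{proof}
Choose any node of $K$ as a reference. For every other node~$u$, consider the first bicomponent on the way from $u$ to the reference, and define the \emph{parent} of $u$ to be the node of that bicomponent nearest the reference. This makes the nodes into a family tree.

Let $U_k$ be the set of nodes that have a $k$th ancestor and remain connected to it after thinning. A node has at most $\ell-1$ edges in the bicomponent it shares with its parent, so it is cut off from its parent with probability at least~$\eta$. These events are independent along a line of ancestors. Hence the expectation of $|U_k|$ is at most $\e^{-\eta k}|K|$.

Put $j=\lceil\lambda/\eta\rceil\le2\lambda/\eta$ and $\kappa=\lceil t/\ell\rceil$. Since $5\ln(d\ell)\ge3$,
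\begin{equation}
\eta(\kappa-j) \ge \frac{7\lambda\ln(d\ell)}{\eta}-2\lambda \ge j\ln(d\ell)+\lambda.
\label{eq:kappa}
\end{equation}

Suppose that a self-avoiding path of length~$t$ from an ordinary node~$u$ survives. It passes through at least $\kappa$ bicomponents. In the family tree it first ascends some number of generations, then possibly moves to a sibling within one bicomponent, and then descends.

If it ascends at least $j$ generations, then $u\in U_j$. Otherwise it descends at least $\kappa-j$ generations from some node~$x$, so $x$ is the $(\kappa-j)$th ancestor of some $v\in U_{\kappa-j}$. Let $y$ be the parent of~$x$, or $x$ itself if $x$ is the reference. Then $y$ is determined by~$v$, and $u$ belongs to the family consisting of $y$ and its first $j$ generations of descendants.

Any two members of this family are within distance $2j(\ell-1)\le4\ell\lambda/\eta$. Since $u$ is ordinary, every member has degree at most~$d$ and hence at most $d\ell$ children. So the family has at most $2(d\ell)^j$ members.

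The number of nodes $u$ in question is therefore at most $|U_j|+2(d\ell)^j|U_{\kappa-j}|$. By Eq.~\eqref{eq:kappa}, its expectation is at most $3\e^{-\lambda}|K|\le\delta|K|$.
\end{proof}

The lemma concerns a typical node of an unfolding, whereas the iteration concerns the root. Because the weight does not depend on the root, the two are the same once we average over the network. Let $R_t(p)$ be the expected fraction of nodes~$i$ for which $C_i$ has radius at least~$t$.

\begin{theorem}
\label{thm:time}
On every finite network, for every $\ell$, $m$, and $p$, and every integer $t\ge t_0$,
\begin{align}
S(p')\le S^{(t)}(p') &\le S(p)+\delta+\nu, \label{eq:time}\\
R_t(p') &\le S(p)+\delta+\nu. \label{eq:radius}
\end{align}
\end{theorem}

\begin{proof}
Let $\alpha(K)$ be the number of automorphisms of an unrooted unfolding that preserve~$\phi$. Only the identity can fix a node, so each rooted version of $K$ arises from exactly $\alpha(K)$ choices of root. Thus for any nonnegative function~$\psi$ of a rooted unfolding,
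\begin{multline}
\sum_i\sum_{K\text{ rooted at }i}W_p(K)\,\psi(K)\\
=\sum_{K\text{ unrooted}}\frac{W_p(K)}{\alpha(K)}\sum_{u\in K}\psi(K,u),
\label{eq:reroot}
\end{multline}
where $(K,u)$ denotes $K$ with root~$u$. For $\psi=1$ both sides are at most~$n$, by Eq.~\eqref{eq:dom1}.

Now let $\psi$ be the probability that $K^\epsilon$ is not $t$-short. By Lemma~\ref{lem:fragile}, ordinary roots contribute at most $\delta n$ to Eq.~\eqref{eq:reroot}. The other roots contribute at most $\nu n$, since $H_i(1)\le1$. Summing Lemma~\ref{lem:thin} over all $t$-short $D$ therefore gives
\begin{equation}
\frac1n\sum_i\sum_{\substack{D\text{ rooted at }i\\ t\text{-short}}}\!\!W_{p'}(D)\ge1-S(p)-\delta-\nu.
\end{equation}
The left side is at most $1-S^{(t)}(p')$, because a $t$-short unfolding has depth less than~$t$. It is also at most $1-R_t(p')$, by Eq.~\eqref{eq:dom2}. Finally, $S\le S^{(t)}$ was shown in Section~\ref{sec:mp}.
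\end{proof}

For the standard equations~\eqref{eq:standard} on a network of maximum degree~$\Delta$, the theorem says that
\begin{equation}
14\,\epsilon^{-2}\ln(4/\delta)\ln(2\Delta)
\label{eq:standardtime}
\end{equation}
iterations, rounded up, locate the whole curve~$S(p)$ to within $\epsilon$ horizontally and $\delta$ vertically. This includes any critical points, and neither $n$ nor the diameter enters. Appendix~\ref{app:sharp} shows that Eq.~\eqref{eq:standardtime} is sharp up to a constant factor for $\Delta\ge3$ and small $\epsilon$ and~$\delta$.

\subsection{The size of the percolating cluster}
Equation~\eqref{eq:radius} bounds $S$ from below. For an upper bound we use the fact that real clusters occur among the unfoldings.

Suppose that a finite cluster~$C$ satisfies (i) and~(iii), so that it is an unfolding under the inclusion map. Let $N(C)$ be the number of unoccupied edges with both ends in $C$ whose addition would create a bicomponent of more than $\ell$ nodes. These are exactly the unoccupied edges that Eq.~\eqref{eq:weight} counts twice, so for any node $i$ of~$C$
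\begin{equation}
W_p(C)=(1-p)^{N(C)}\Pr[C_i=C].
\label{eq:real}
\end{equation}
We define the \emph{defect} of $C$ to be $\chi(C)=1-(1-p)^{N(C)}$ in this case, and $\chi(C)=1$ if $C$ violates (i) or~(iii). For $m=\infty$ the defect is zero unless $C$ contains a bicomponent of more than $\ell$ nodes or is one edge short of doing so.

Let $g(p)$ be the expected fraction of nodes in the largest cluster, with ties broken arbitrarily, and put
\begin{equation}
E(p)=\frac1n\sum_i\av{\chi(C_i);\ C_i\text{ is not the largest}}.
\end{equation}
Let $F_s(p)$ be the expected fraction of nodes in clusters of more than $s$ nodes. Let $n\mu_s(p)$ be the expected number of occupied edges lying in occupied bicomponents of more than $\ell$ but at most $s$ nodes.

\begin{theorem}
\label{thm:error}
Let $G$ be any finite network.

(a) For every node $i$ and $0\le z\le1$,
\begin{equation}
0\le\av{z^{|C_i|}}-H_i(z)\le\av{z^{|C_i|}\chi(C_i)}.
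\label{eq:pointwise}
\end{equation}

(b) If all degrees are at most $\Delta\ge2$, and $t=\lceil t_0\rceil$ is calculated with $d=\Delta$, then
\begin{equation}
g(p')-\delta-\frac{\Delta^t}{n}\le S(p)\le g(p)+E(p).
\label{eq:giant}
\end{equation}

(c) If $m=\infty$, then for every $s\ge1$
\begin{equation}
S(p)\le F_s(p)+2s\mu_s(p).
\label{eq:density}
\end{equation}
\end{theorem}

\begin{proof}
The first inequality in~(a) is Eq.~\eqref{eq:dom1}. For the second, keep only the real clusters in Eq.~\eqref{eq:Hi} and use Eq.~\eqref{eq:real}. Setting $z=1$ gives
\begin{equation}
S(p)\le\frac1n\sum_i\av{\chi(C_i)},
\label{eq:defect}
\end{equation}
and the upper bound in~(b) follows because $\chi\le1$.

A cluster of more than $\Delta^t$ nodes has radius at least~$t$ from each of its nodes. Thus $g(p')\le R_t(p')+\Delta^t/n$, and Eq.~\eqref{eq:radius} gives the lower bound in~(b).

For~(c), let $X$ be the number of edges counted in the definition of~$\mu_s$. Let $X'$ be the number of unoccupied edges that would be so counted if they alone were switched to occupied. Considering one edge at a time gives $p\langle X'\rangle=(1-p)\langle X\rangle$. Since $1-(1-p)^N\le pN$, the defects of all clusters of size at most~$s$ sum to at most $X+pX'$. Each such cluster appears at most $s$ times in Eq.~\eqref{eq:defect}, and the larger clusters contribute at most~$F_s$.
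\end{proof}

At fixed $\ell$ and $\Delta$, both $\epsilon$ and the additive terms on the left of Eq.~\eqref{eq:giant} can be sent to zero as $n\to\infty$, uniformly over networks. The remaining error is~$E(p)$. A network may thus contain any number of long loops without harm, provided that clusters other than the largest rarely come close to completing them. Some term of this kind is unavoidable, since many disjoint copies of a network have the same $S$ as one copy but no extensive cluster.

The results take a simple form in the limit of large size, with no bound on the degrees. A sequence of networks \emph{converges locally}~\cite{BS01} if, for every fixed radius, the ball around a uniformly random node converges in distribution to the ball around the root of a random graph with finite degrees. Let $C$ be the cluster of that root, let $\theta(p)=\Pr[|C|=\infty]$, and let $\theta(p-)$ be the limit from the left.

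\begin{corollary}
\label{cor:limit}
On any locally convergent sequence of networks, with $m=\infty$ and $\ell$ fixed,
\begin{align}
\theta(p-)&\le\liminf S(p)\le\limsup S(p)\nonumber\\
&\le\theta(p)+\av{\chi(C);\,|C|<\infty}.
\end{align}
The last term is at most $\Pr[\ell<|C|<\infty]$, which tends to zero as $\ell\to\infty$. It vanishes if all bicomponents of the limit have at most $\ell$ nodes.
\end{corollary}

\begin{proof}
Given $\epsilon$ and $\delta$, local convergence allows us to choose $d$ with $\limsup\nu\le\delta$. For fixed~$t$, the quantity $R_t(p')$ depends only on balls of bounded radius, and its limit is at least~$\theta(p')$. Equation~\eqref{eq:radius} gives $\liminf S(p)\ge\theta(p')-2\delta$, and we let $\epsilon,\delta\to0$.

For the upper bound, replace $\chi$ by~1 in Eq.~\eqref{eq:defect} for clusters of more than $s$ nodes. The result again depends only on bounded balls. Pass to the limit and then let $s\to\infty$. The final statements follow from the definition of~$\chi$.
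\end{proof}

For example, on locally convergent expanders of bounded mean degree it is known that $\theta$ is continuous and $g(p)\to\theta(p)$ at every $p$ other than the threshold~\cite{ABS21}. At these values our series converges to the true size of the giant cluster, whatever the arrangement of loops.

We can also justify a form of Hiraoka's interpretation~\cite{Hiraoka26}. Let $Y(p)$ be the expected fraction of nodes whose cluster contains a loop. Applying Lemma~\ref{lem:fragile} with $\ell=2$ to each loop-free cluster gives $R_t(p')\le Y(p)+\delta+\nu$. If the local limit is a tree, we also have $Y(p)\le F_s(p)+\mathrm{o}(1)$ for every~$s$. On such sequences, therefore, $Y(p)$ and the standard message passing estimate have the same limit~$\theta(p)$ wherever $\theta$ is continuous, whether or not there is a giant cluster.

\subsection{The critical region}
\label{sec:critical}
Our last result concerns the rate at which the series converges near a critical point, where large finite clusters are common.

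Let $G$ be an infinite Cayley graph of degree~$\Delta$ with threshold~$p_c$. All nodes are equivalent, so we write $C$ for the cluster of a fixed node~$o$ and define $S^{(t)}(p)=1-H_o^{(t)}(1)$. Let $T_p$ be the matrix whose element $T_p(u,v)$ is the probability that $u$ and $v$ are in the same cluster.

The \emph{$L^2$ boundedness condition} says that $T_p$ is a bounded operator on square-summable functions for some $p>p_c$. It holds, for example, for all Cayley graphs of nonelementary hyperbolic groups and for some Cayley graph of every finitely generated nonamenable group (see Ref.~\cite{Hutchcroft20}). A recent preprint~\cite{OpenAI26} announces it for every nonamenable Cayley graph.

Under this condition, Hutchcroft~\cite[Theorem 1.1]{Hutchcroft20} proved that there are constants $A_1,A_2>0$ such that
\begin{equation}
\Pr[s\le|C|<\infty]\le A_1s^{-1/2}\e^{-A_2(p-p_c)^2s}
\label{eq:tail}
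\end{equation}
for all $s\ge1$ and all $p$ in an open interval around~$p_c$. He also proved a lower bound of the same form. Estimating $\theta$ to accuracy~$\epsilon$ at $p_c$ by enumerating clusters thus requires clusters with of order $\epsilon^{-2}$ nodes, and there are exponentially many of these.

\begin{theorem}
\label{thm:critical}
Let $G$ be a Cayley graph satisfying the $L^2$ boundedness condition. There are constants $p_1>p_c$ and $A,\gamma>0$ such that, with $m=\ell^5$ and $t\ge\e^{\sqrt\ell}$,
\begin{equation}
0\le S^{(t)}(p)-\theta(p)\le A\e^{-\gamma\sqrt\ell}
\label{eq:critical}
\end{equation}
for all $\ell\ge2$ and $p\le p_1$. Consequently $p_c$, and $\theta(p)$ for $p\le p_1$, can be computed deterministically to accuracy~$\epsilon$ using $\exp[(\ln(1/\epsilon))^{\Ord(1)}]$ arithmetic operations and queries for the neighbors of a node. The constants depend on~$G$.
\end{theorem}

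\begin{proof}
The lower bound is Eq.~\eqref{eq:dom1}. For the upper bound we may assume that $\ell$ is large. Choose $p_1>p_c$ in the range of Eq.~\eqref{eq:tail} with $M=\|T_{p_1}\|$ finite. Then $1\le\|T_p\|\le M$ for $p\le p_1$. We estimate the probabilities of violating (i) and (iii) in turn.

\emph{Large bicomponents.} Fix an edge~$xy$. Let $Z$ be the number of nodes in its occupied bicomponent, with $Z=0$ if the edge is unoccupied. We claim that
\begin{equation}
\langle Z^k\rangle\le16^k(k!)^2M^{4k+1}.
\label{eq:moments}
\end{equation}
Given nodes $z_1,\dots,z_k$ of the bicomponent, we build a directed acyclic diagram whose lines represent edge-disjoint occupied paths, possibly of length zero. Begin with one line from $x$ to~$y$, representing the edge itself. If $z_j$ lies on an existing path, subdivide its line at~$z_j$. Otherwise Menger's theorem gives two paths from $z_j$ to the existing paths, which share only $z_j$ and meet the existing paths only at their ends. Subdivide at these two ends and add the two new lines. Direct one into $z_j$ and one out of it, choosing by a fixed rule an orientation that creates no directed cycle.

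Before step~$j$ there are $P\le4j-3$ lines, and the step can be made in at most $P+P(P+1)\le16j^2$ ways. There are thus at most $16^k(k!)^2$ diagrams, each with at most $4k+1$ lines. By the van den Berg--Kesten inequality~\cite{BK85}, the contribution of a diagram to $\langle Z^k\rangle$ is at most the product of $T_p$ over its lines, summed over the positions of all its vertices other than the original two.

We bound this sum by an argument of Mingo and Speicher~\cite{MS12}. Attach a copy of the space of square-summable functions to each line, and pass through the vertices in an order compatible with the directions. Each line applies $T_p$ to its own factor. Each summed vertex applies the operator that sends $\delta_v\otimes\dots\otimes\delta_v$ on its incoming lines to $\delta_v\otimes\dots\otimes\delta_v$ on its outgoing lines, for every node~$v$, and sends the other basis vectors to zero. This operator has norm~1, because the vertex has at least one line of each kind. The sum is a matrix element of the product of all these operators, so it is at most~$M^{4k+1}$. This proves Eq.~\eqref{eq:moments}.

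Taking $k=\lfloor\sqrt\ell/(4\e M^2)\rfloor$, Markov's inequality gives
\begin{equation}
\Pr[Z>\ell]\le M\bigl(16M^4k^2/\ell\bigr)^k\le M\e^{-2k}.
\label{eq:blocktail}
\end{equation}

\emph{Crowded neighborhoods.} Put $L=2\ell^2$, and let $B_v$ be the number of nodes joined to $v$ by occupied paths of length at most~$L$. A cluster that satisfies (i) but violates (iii) has a node with $B_v>m$. We claim that for some $\gamma'>0$
\begin{equation}
\Pr[B_o>m,\ |C|<\infty]=\Ord(\e^{-\gamma'\ell})
\label{eq:balltail}
\end{equation}
uniformly in $p\le p_1$. For $p\ge p_c(1+1/L)$ this follows from Eq.~\eqref{eq:tail}, since $m/L^2=\ell/4$.

For smaller~$p$, put $p_0=p_c(1-1/L)$. Summing Eq.~\eqref{eq:tail} over $s$ shows that the mean cluster size at $p_0$ is~$\Ord(L)$. If $p>p_0$, a path of length at most $L$ survives thinning from $p$ to $p_0$ with probability at least $(p_0/p)^L\ge1/9$. Hence $\langle B_o\rangle=\Ord(L)$, and by monotonicity the same holds for $p\le p_0$.

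We now use the tree-graph argument of Aizenman and Newman~\cite{AN84}. Any $j$ nodes counted by $B_o$ are joined to $o$ within a breadth-first tree by $2j-1$ edge-disjoint paths of length at most~$L$, possibly trivial, arranged in one of $(2j-3)!!$ binary patterns. The van den Berg--Kesten inequality gives
\begin{equation}
\langle B_o^j\rangle\le(2j-3)!!\,\langle B_o\rangle^{2j-1}\le j!\,\bigl(2\langle B_o\rangle^2\bigr)^j.
\end{equation}
So $\exp[B_o/(4\langle B_o\rangle^2)]$ has mean at most~2, and Eq.~\eqref{eq:balltail} follows from Markov's inequality.

\emph{The total error.} Put $s=\lceil\e^k\rceil\le t$. Clusters of at most $s$ nodes have depth less than~$t$, so Eq.~\eqref{eq:real} gives
\begin{equation}
S^{(t)}(p)-\theta(p)\le\Pr[s<|C|<\infty]+\av{\chi(C);\,|C|\le s}.
\label{eq:split}
\end{equation}
The first term is at most $A_1s^{-1/2}$ by Eq.~\eqref{eq:tail}, using monotonicity for values of $p$ below the range of that equation.

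For the second term, call a bicomponent large if it has more than $\ell$ nodes. Let $\psi(v)$ be the sum of three quantities: the indicator of $B_v>m$, the number of occupied edges at $v$ in large bicomponents, and $p$ times the number of unoccupied edges at $v$ that would be in a large bicomponent if occupied. Then $\chi(C)\le\sum_{v\in C}\psi(v)$. Translating each $v$ to $o$ by the group action gives
\begin{align}
\av{\chi(C);\,|C|\le s}&\le\av{|C|\,\psi(o);\,|C|\le s}\nonumber\\
&\le s\bigl[2\Delta M\e^{-2k}+\Ord(\e^{-\gamma'\ell})\bigr],
\end{align}
where the unoccupied edges are handled as in Theorem~\ref{thm:error}(c). Both terms of Eq.~\eqref{eq:split} are thus $\Ord(\e^{-k/2})$, which proves Eq.~\eqref{eq:critical}.

\emph{The cost.} By~(iii), each $\sigma$ in Eq.~\eqref{eq:mp} has at most $m^2$ nodes. By Lemma~\ref{lem:run} it is the output of a run from a single node with at most $\Delta m^2$ coins. So there are at most $2^{\Delta m^2}$ of them rooted at~$o$, and they can be listed by trying all such runs. By symmetry no other roots are needed. Accuracy~$\epsilon$ is achieved with $\ell=\Ord(\ln^2(1/\epsilon))$, which gives the stated cost for~$\theta$.

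To locate the threshold, recall that $\theta(p)=0$ for $p<p_c$ and $\theta(p)\ge p-p_c$ for $p>p_c$~\cite{DT16}. Evaluate $S^{(t)}$ to accuracy~$\epsilon$ at $p=\epsilon,2\epsilon,\dots$. For small~$\epsilon$, the first point at which it exceeds $\epsilon$ lies between $p_c$ and $p_c+2\epsilon$.
\end{proof}

\section{Conclusions}
We have constructed a series of message passing methods for bond percolation on undirected networks whose convergence and error can be bounded without assumptions on the arrangement of loops. Up to a small shift of~$p$, the number of iterations needed for the size of the percolating cluster is controlled by the logarithm of the degree. On large networks of bounded degree, the error is controlled by large bicomponents in clusters other than the largest. On Cayley graphs satisfying the $L^2$ boundedness condition, the series remains rapidly convergent at the critical point.

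The results have limits. The convergence bound and the lower bound on $S$ concern averages over nodes. The number of messages grows quickly with $\ell$ and with the degrees, and we have not tested the higher members of the series numerically, so the neighborhood method may well remain the more practical choice. For $\ell\ge3$ the estimate can also be positive below the threshold, so the transition must be located from the size of~$S$, as in Section~\ref{sec:critical}.

It would be useful to know whether the sum in Eq.~\eqref{eq:mp} can be sampled without losing the guarantees, and whether similar weights exist for the random-cluster model or for epidemics with variable infectious periods. We leave these questions open.

\appendix
\section{A lower bound on the number of iterations}
\label{app:sharp}
We show that Eq.~\eqref{eq:standardtime} is sharp up to a constant factor. Let $\Delta\ge3$ and $\epsilon\le1/10$, and let $\delta$ be smaller than a suitable absolute constant. The example is a tree, so $S(p)=0$ and $S^{(t)}(p)=R_t(p)$ for all~$p$. By continuity we may work in the limit $p\to1$, where $p'=1-\epsilon$.

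Put $k=\Delta-1$, let $j$ be the least even integer exceeding $\ln(1/\delta)/(4\epsilon)$, and let
\begin{equation}
t=\biggl\lfloor\frac{j\ln(kp')}{2\ln(1/p')}\biggr\rfloor.
\end{equation}
This is of order $\epsilon^{-2}\ln(1/\delta)\ln\Delta$. Join the roots of two complete $k$-ary trees, of depths $j$ and~$j/2$, and attach a path of length~$t$ to each leaf of the smaller one. Since $t\le\frac12j^2\ln k\le k^{j/2}$, at least a fifth of all nodes are leaves of the larger tree.

The number of leaves of the smaller tree connected to its root has mean $(kp')^{j/2}$. Because $kp'\ge1.8$, its second moment is at most a constant times its squared mean, so it exceeds half its mean with probability bounded away from zero. When it does, one of the attached paths is fully occupied with probability at least $1-\e^{-1/2}$, since $(kp')^{j/2}p'^{\,t}\ge1$.

Each leaf of the larger tree is connected to that root, independently of these events, with probability~$p'^{\,j+1}$. This is at least a constant times~$\delta^{1/3}$. Hence $S^{(t)}(p')$ is also at least a constant times $\delta^{1/3}$, which exceeds~$\delta$. So Eq.~\eqref{eq:time}, with $\nu=0$, fails at this value of~$t$.

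\section{The error of the neighborhood method}
\label{app:cn}
In the $r$th approximation of Ref.~\cite{CN19}, the neighborhood~$N_i$ consists of the edges at $i$ and the edges of all loops through $i$ of length at most $r+2$. The message $H_{i\leftarrow j}(1)$ is the average of $\prod_kH_{j\leftarrow k}(1)$, where $k$ runs over the other nodes reached from $j$ along occupied edges of $N_j\setminus N_i$.

We take the smallest nonnegative solution. It gives the extinction probabilities of a branching process in which a particle $i\leftarrow j$ performs an independent percolation on $N_j\setminus N_i$ and produces a particle $j\leftarrow k$ for each node $k$ reached.

\begin{proposition}
There is a constant $c>0$ such that, for every sufficiently large~$r$, there are arbitrarily large networks of maximum degree~8 with the following properties at $p=0.275$. The mean cluster size is bounded by an absolute constant. The first neighborhood approximation gives $S=0$, but the $r$th gives $S\ge c$. For $\ell=3$ and $m=\infty$, the mean defect, and hence our estimate~$S$, is $\Ord(1/r)$.
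\end{proposition}

\begin{proof}
Take an $(r+2)$-regular graph of girth greater than $r+2$~\cite{ES63}. Create one \emph{junction} node for each of its edges, and for each of its vertices join the $r+2$ corresponding junctions in a ring. Each junction lies on two rings, and two rings share at most one junction. Complete every ring edge to a triangle with a new \emph{tip} node. One third of the nodes are junctions, and the only loops of length at most $r+2$ are the triangles and the rings.

Adjacent junctions are connected within their triangle with probability
\begin{equation}
a=1-(1-p)(1-p^2)=0.3298\ldots
\end{equation}
Each junction lies in four triangles and $3a<1$. Counting paths therefore bounds the mean cluster size. For the same reason the branching process of the first approximation dies out.

A subgraph with fewer than $r+2$ nodes has no loops other than triangles, so its bicomponents have at most three nodes. Clusters of this size have zero defect for $\ell=3$, and the last assertion follows from Markov's inequality and Eq.~\eqref{eq:defect}.

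In the $r$th approximation the neighborhood of a junction consists of its two rings and its four triangles. Consider a particle $j\leftarrow k$ for which $j$ and $k$ are junctions on a common ring, and let $Q$ be the other ring through~$k$. We call this particle an \emph{entry} into~$Q$. It percolates on all of $Q$ and on the two triangles of $Q$ at~$k$. In each direction, it thus reaches the junction $k'$ that lies $s$ steps around the ring with probability at least~$ap^{s-1}$.

The resulting particle $k\leftarrow k'$ is an entry into a further ring. It also percolates on the tip edges of any triangle of $Q$ at $k'$ that does not contain~$k$. With probability~$p^2$ it crosses such a triangle and produces another entry, which may in turn cross the next triangle, and so on. Each such chain produces on average $u=p^2/(1-p^2)$ extra entries. There is a forward chain for every~$s$ and a backward chain for $s\ge2$.

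Retain only the entries for which $s$ and the chain length are at most a fixed number~$s_0$. For $r>4s_0$ they form a Galton--Watson process whose offspring distribution does not depend on~$r$. Its generations are independent because each particle uses disjoint edges to continue a chain and to enter its new ring. As $s_0\to\infty$, the mean number of offspring tends to
\begin{equation}
\frac{2a}{1-p}(1+u+pu)=(1+p^3)\frac{2a}{1-a}=1.0047\ldots
\end{equation}
For a sufficiently large fixed~$s_0$ the process therefore survives with a positive probability independent of~$r$. The process started from any junction contains it, so $S\ge c$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{MM09}
M.~M\'ezard and A.~Montanari, \textit{Information, Physics, and Computation} (Oxford University Press, 2009).

\bibitem{KNZ14}
B.~Karrer, M.~E.~J. Newman, and L.~Zdeborov\'a, Percolation on sparse networks, Phys. Rev. Lett. \textbf{113}, 208702 (2014).

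\bibitem{HP14}
K.~E. Hamilton and L.~P. Pryadko, Tight lower bound for percolation threshold on an infinite graph, Phys. Rev. Lett. \textbf{113}, 208701 (2014).

\bibitem{CN19}
G.~T. Cantwell and M.~E.~J. Newman, Message passing on networks with loops, Proc. Natl. Acad. Sci. USA \textbf{116}, 23398 (2019).

\bibitem{AH19}
A.~Allard and L.~H\'ebert-Dufresne, On the accuracy of message-passing approaches to percolation in complex networks, arXiv:1906.10377.

\bibitem{Hiraoka26}
T.~Hiraoka, Message passing and cyclicity transition, arXiv:2604.01201.

\bibitem{KCN21}
A.~Kirkley, G.~T. Cantwell, and M.~E.~J. Newman, Belief propagation for networks with loops, Sci. Adv. \textbf{7}, eabf1211 (2021).

\bibitem{WZPZ24}
Y.~Wang, Y.~E. Zhang, F.~Pan, and P.~Zhang, Tensor network message passing, Phys. Rev. Lett. \textbf{132}, 117401 (2024).

\bibitem{Hack25}
P.~Hack, Belief propagation for networks with loops: The neighborhoods-intersections-based method, arXiv:2506.13791.

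\bibitem{WD26}
L.-H. Wang and Y.-M. Du, Ensemble-level loopy message passing with generalized-edge closure for percolation, arXiv:2608.09397.

\bibitem{KN10}
B.~Karrer and M.~E.~J. Newman, Message passing approach for general epidemic models, Phys. Rev. E \textbf{82}, 016101 (2010).

\bibitem{FMG15}
A.~Faqeeh, S.~Melnik, and J.~P. Gleeson, Network cloning unfolds the effect of clustering on dynamical processes, Phys. Rev. E \textbf{91}, 052807 (2015).

\bibitem{TCDM17}
G.~Tim\'ar, R.~A. da~Costa, S.~N. Dorogovtsev, and J.~F.~F. Mendes, Nonbacktracking expansion of finite graphs, Phys. Rev. E \textbf{95}, 042322 (2017).

\bibitem{DM10}
A.~Dembo and A.~Montanari, Ising models on locally tree-like graphs, Ann. Appl. Probab. \textbf{20}, 565 (2010).

\bibitem{Koehler19}
F.~Koehler, Fast convergence of belief propagation to global optima: Beyond correlation decay, arXiv:1905.09992.

\bibitem{ABS21}
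Y.~Alimohammadi, C.~Borgs, and A.~Saberi, Locality of random digraphs on expanders, arXiv:2103.09952.

\bibitem{MS93}
N.~Madras and G.~Slade, \textit{The Self-Avoiding Walk} (Birkh\"auser, 1993).

\bibitem{BLPS99}
I.~Benjamini, R.~Lyons, Y.~Peres, and O.~Schramm, Group-invariant percolation on graphs, Geom. Funct. Anal. \textbf{9}, 29 (1999).

\bibitem{AL07}
D.~Aldous and R.~Lyons, Processes on unimodular random networks, Electron. J. Probab. \textbf{12}, 1454 (2007).

\bibitem{BS01}
I.~Benjamini and O.~Schramm, Recurrence of distributional limits of finite planar graphs, Electron. J. Probab. \textbf{6}, no.~23 (2001).

\bibitem{Hutchcroft20}
T.~Hutchcroft, Slightly supercritical percolation on nonamenable graphs I: The distribution of finite clusters, arXiv:2002.02916.

\bibitem{OpenAI26}
OpenAI, Nonuniqueness of percolation on nonamenable quasi-transitive graphs, preprint, github.com/openai/math (2026).

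\bibitem{BK85}
J.~van~den Berg and H.~Kesten, Inequalities with applications to percolation and reliability, J. Appl. Probab. \textbf{22}, 556 (1985).

\bibitem{MS12}
J.~A. Mingo and R.~Speicher, Sharp bounds for sums associated to graphs of matrices, J. Funct. Anal. \textbf{262}, 2272 (2012).

\bibitem{AN84}
M.~Aizenman and C.~M. Newman, Tree graph inequalities and critical behavior in percolation models, J. Stat. Phys. \textbf{36}, 107 (1984).

\bibitem{DT16}
H.~Duminil-Copin and V.~Tassion, A new proof of the sharpness of the phase transition for Bernoulli percolation and the Ising model, Commun. Math. Phys. \textbf{343}, 725 (2016).

\bibitem{ES63}
P.~Erd\H{o}s and H.~Sachs, Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe \textbf{12}, 251 (1963).

\end{thebibliography}

\end{document}
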